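# Optimal 3-terminal cuts and packings of paths and wyes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph with non-negative edge weights and three terminals, and let $\kappa$ be the least weight of a set of edges separating the terminals from one another. Cunningham bounded $\kappa$ from below by a fractional packing in which a path between two terminals is worth 1 and a *wye*, a tree whose leaves are the three terminals, is worth 2. He conjectured that $\kappa$ is at most $\frac{16}{15}$ times this bound. The conjecture was refuted when the stronger relaxation of Călinescu, Karloff, and Rabani was shown to have integrality ratio $\frac{12}{11}$. We prove that paths and wyes alone already achieve the ratio $\frac{12}{11}$. More precisely, on every instance the wyes close at least two thirds of the gap between the maximum multiflow and $\kappa$. We also show that the stronger relaxation can exceed the packing bound by a factor arbitrarily close to $\frac{12}{11}$, even when it is exact. Finally, we determine, up to closure, all possible joint values of $\kappa$ and these three lower bounds.

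## 1 Introduction

Let $G=(V,E)$ be an undirected graph with edge weights $c\ge 0$ and a set $T=\{t_1,t_2,t_3\}$ of terminals. A *3-cut* is a set of edges whose deletion leaves the terminals in three different components. We write $\kappa$ for the least weight of a 3-cut. Computing $\kappa$ is $\mathcal{NP}$-hard, as shown by Dahlhaus *et al.* [9].

Let $\lambda_i$ be the least weight of an *isolating cut* for $t_i$, that is, a set of edges separating $t_i$ from the other two terminals. The union of isolating cuts for two terminals is a 3-cut, and so, as observed in [9],
$$\kappa\le \tfrac23(\lambda_1+\lambda_2+\lambda_3). \tag{1}$$

Cheung, Cunningham, and Tang [6] discuss three linear-programming relaxations, and we keep their names. The first two come from the polyhedral work of Chopra and Rao [7] and Cunningham [8]. A *$T$-path* is a path whose ends are distinct terminals, and a *wye* is a tree whose leaves are exactly the three terminals. We write $x(Y)$ for the sum of $x_e$ over the edges of $Y$.

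$$(LP2)\qquad\begin{array}{ll}\text{minimize} & cx\\ \text{subject to} & x(Y)\ge 1,\quad Y\text{ a }T\text{-path}\\ & x(Y)\ge 2,\quad Y\text{ a wye}\\ & x\ge 0.\end{array}$$

Omitting the wye inequalities gives $(LP1)$. The dual of $(LP1)$ is the maximum multiflow problem. The dual of $(LP2)$ asks for a fractional packing of $T$-paths and wyes within the capacities $c$, where a path is worth 1 and a wye is worth 2.

The third relaxation is due to Călinescu, Karloff, and Rabani [4]. Here missing edges are added with weight zero, and $x_{vv}=0$.

$$(LP3)\qquad\begin{array}{ll}\text{minimize} & cx\\ \text{subject to} & x\text{ is a semimetric on }V\\ & x_{t_it_j}=1,\quad i\ne j\\ & x_{t_1v}+x_{t_2v}+x_{t_3v}=2,\quad v\in V.\end{array}$$

Its value is also the minimum of $\frac12\sum_{uv} c_{uv}\|y(u)-y(v)\|_1$ over all *triangle embeddings*. These are the maps $y$ from $V$ to the convex hull of the unit vectors $e^1,e^2,e^3$ with $y(t_i)=e^i$; see [4] or [6, Theorem 1].

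Denote the three optimal values by $z_1,z_2,z_3$. It is known (see [6, Section 1] and [8]) that
$$\tfrac34\kappa\le z_1\le z_2\le z_3\le\kappa. \tag{2}$$
Cunningham conjectured that $\kappa\le\frac{16}{15}z_2$. Cheung, Cunningham, and Tang [6] and, independently, Karger *et al.* [11] proved that the supremum of $\kappa/z_3$ is $\frac{12}{11}$. This disproves the conjecture, but gives no upper bound on $\kappa/z_2$. Later work has concentrated on the generalization of $(LP3)$ to more terminals; see [1, 2, 5] for recent results. For $(LP2)$ we know of no upper bound better than the $\frac43$ that follows from (2).

We ask whether the constant $\frac{12}{11}$ needs the geometry of $(LP3)$ at all, or whether it is already a fact about packing paths and wyes. The second alternative holds. We prove that every instance satisfies
$$z_2\ \ge\ z_1+\tfrac23(\kappa-z_1).$$
It follows that $\kappa\le\frac{12}{11}z_2$, which is best possible. We also give a polynomial-time algorithm that rounds any feasible solution of $(LP2)$ within this factor.

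The two relaxations are nevertheless far from equivalent. We construct graphs for which $z_3=\kappa$ while $z_3/z_2$ tends to $\frac{12}{11}$. Thus the three ratios $\kappa/z_3$, $z_3/z_2$, and $\kappa/z_2$ all have supremum $\frac{12}{11}$, although the last is the product of the other two. In addition, we show that every linear inequality valid for all quadruples $(z_1,z_2,z_3,\kappa)$ follows from (2) and the inequality displayed above. This is a worst-case comparison of relaxations in the spirit of Goemans [10].

## 2 Tetrahedron embeddings

A solution of $(LP2)$ need not give a triangle embedding of the same cost. We use a tetrahedron instead, with the triangle as one of its faces.

Throughout, $\{i,j,k\}=\{1,2,3\}$ and $\mathbf 1=(1,1,1)$. For a real number $s$, put $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. For $p\in\mathbf R^3$, put $h(p)=p_1+p_2+p_3$. Define
$$X=\{p\in\mathbf R^3: h(p)\ge0,\ \ p_i+p_j\le1\text{ for all }i\neq j\}.$$
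The vertices of $X$ are $\frac12\mathbf 1$ and the three points $p^i=3e^i-\mathbf 1$. Every $p\in X$ satisfies
$$p_i\ge h(p)-1\ge-1. \tag{3}$$

We measure distances with the norm
$$N(\delta)=\max_i|\delta_i-\delta_j-\delta_k|.$$
Its unit ball is the parallelepiped with vertices $\pm e^1,\pm e^2,\pm e^3,\pm\mathbf 1$. Therefore:

$(*)$ *A seminorm that is at most 1 at each of $e^1,e^2,e^3,\mathbf 1$ is at most $N$ everywhere.*

**Theorem 1** *Let $x$ be a feasible solution of $(LP2)$. There is a map $P:V\to X$ such that $P(t_i)=p^i$ for each $i$, and $N(P(u)-P(v))\le 6x_{uv}$ for each $uv\in E$.*

**Proof.** Let $d_i(v)$ be the distance from $t_i$ to $v$ with respect to the lengths $x$, and put $y_i(v)=(1-d_i(v))^+$. (This is zero if there is no path.) Then $y(t_i)=e^i$, and $\|y(u)-y(v)\|_\infty\le x_{uv}$ for each edge $uv$.

We claim that $h(y(v))\le1$. Let $I=\{i:y_i(v)>0\}$. We may assume that $|I|\ge2$. The union of shortest paths from $v$ to the terminals indexed by $I$ contains a minimal tree joining these terminals. If $|I|=2$, this tree is a $T$-path. If $|I|=3$, it is a wye or the union of two edge-disjoint $T$-paths. Hence $\sum_{i\in I}d_i(v)\ge|I|-1$, which is the claim.

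Next we raise the small coordinates. For $y\ge0$ with $h(y)\le1$, define
$$\tau(y)=\min_{I\subsetneq\{1,2,3\}}\frac{1-y(I)}{4-|I|},\qquad y'_i=\max(y_i,\tau(y)),$$
where $y(I)=\sum_{i\in I}y_i$. Since $|I|\le4-|I|$, the map $y\mapsto y'$ does not increase $L_\infty$ distances. It fixes each $e^i$, because $\tau(e^i)=0$.

Let $J=\{i:y_i>\tau\}$. If $|J|=3$, then $y'=y$. Otherwise $h(y')=y(J)+(3-|J|)\tau\le1-\tau$. In both cases $h(y')\le 1$. Moreover, if $I$ attains the minimum defining $\tau$, then for each $k$,
$$h(y')+y'_k\ge y(I)+(4-|I|)\tau=1.$$

Finally, put $p_i=2-3(y'_j+y'_k)$. Then
$$h(p)=6-6h(y')\ge0,\qquad p_i+p_j=4-3(h(y')+y'_k)\le1,$$
so $p\in X$. Also $p_i-p_j-p_k=6y'_i-2$. Let $P(v)$ be the point $p$ obtained in this way from $y(v)$. It has the required properties. $\square$

## 3 Tripod cuts

The rounding schemes of [6] and [11] cut the triangle along lines parallel to its sides. Their analysis uses the fact that an edge parallel to one side crosses only two of the three families of lines. In $X$ we must also allow edges in direction $\mathbf 1$, and these cross all three families. We therefore use different cuts.

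Consider the hexagon
$$H=\{\theta\in\mathbf R^3: h(\theta)=0,\ \|\theta\|_\infty\le1\}\subset X.$$
Fix $\theta\in H$ and $r\in\{1,2,3\}$. Given any point $p\in\mathbf R^3$, put $w=p-\theta$. The *leader* of $p$ is the index $j$ for which $w_j$ is largest, with ties broken by the smallest index. The *label* of $p$ is
$$\ell_{\theta,r}(p)=\begin{cases}r,&\text{if }\theta_r<0<\theta_j\text{ and }w_r>0,\\ j,&\text{otherwise.}\end{cases}$$
Labelling by the leader alone would be an additive analogue of the exponential-clock partition of [3]. The first case allows index $r$ to take some points from the others.

Give the pairs $(\theta,r)$ the measure $\nu$ with density $|\theta_r|\,d\theta_1\,d\theta_2$. The area element is the same for any two of the three coordinates. We have $\|\theta\|_1=2\|\theta\|_\infty$ on $H$, and $sH$ has area $3s^2$. So the total mass of $\nu$ is
$$\int_0^1 2s\cdot6s\,ds=4 .$$
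The resulting distribution of $\theta$ is a continuous form of the weighting of face triangles in [6, Section 5]. For $p,q\in\mathbf R^3$, define the semimetric
$$D(p,q)=\nu\{(\theta,r):\ell_{\theta,r}(p)\ne\ell_{\theta,r}(q)\}.$$

As in [6, 11], the neighbourhoods of the terminals are treated separately. Divide $X$ into the *core* $C=\{p\in X:p\le\mathbf 1\}$ and the three *corners* $X_i=\{p\in X:p_i\ge1\}$. The other two coordinates of a point of $X_i$ are non-positive, so the corners are disjoint. Put
$$\Phi(p)=\begin{cases}p,&p\in C,\\ p-\frac{p_i-1}{2}(\mathbf 1+e^i),&p\in X_i,\end{cases}\qquad
\gamma_i(p)=\begin{cases}\sum_{j\ne i}(-1-\Phi(p)_j)^+,&p\in X_i,\\0,&p\notin X_i.\end{cases}$$
The two definitions of $\Phi$ agree on $C\cap X_i$, and by (3) each $\gamma_i$ vanishes on $C$.

We have $\Phi(p^1)=(1,-\frac32,-\frac32)$. At this point $w_1\ge0$ and $w_2,w_3<0$, so its label is always 1. Also $\gamma_1(p^1)=1$. The other terminals behave in the same way. Given $P$ as in Theorem 1, assign to each node $v$ the label $\ell_{\theta,r}(\Phi(P(v)))$. The edges whose ends get different labels then form a 3-cut, which we call a *tripod cut*.

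The following estimate is proved in Section 5.

**Theorem 2** *For all $p,q\in X$,*
$$D(\Phi(p),\Phi(q))+\sum_{i=1}^3|\gamma_i(p)-\gamma_i(q)|\le N(p-q).$$

**Theorem 3** *Let $x$ be a feasible solution of $(LP2)$, let $P$ be given by Theorem 1, and let $K$ be the least weight of a tripod cut with respect to $P$. Then*
$$4K+\lambda_1+\lambda_2+\lambda_3\le6\,cx .$$

**Proof.** Integrating the weight of the tripod cut with respect to $\nu$ gives
$$4K\le\sum_{uv\in E}c_{uv}\,D(\Phi(P(u)),\Phi(P(v))).$$
For $0<s<1$, the set $\{v:\gamma_i(P(v))>s\}$ contains $t_i$ and no other terminal. Integrating over $s$ the weight of the edges leaving this set gives
$$\lambda_i\le\sum_{uv\in E}c_{uv}\,|\gamma_i(P(u))-\gamma_i(P(v))|.$$
Add these four inequalities, and apply Theorems 2 and 1. $\square$

**Corollary 4** *Every 3-cut instance satisfies $3z_2\ge z_1+2\kappa$ and $\kappa\le\frac{12}{11}z_2$. In particular, there is a fractional packing of $T$-paths and wyes of value at least $\frac{11}{12}\kappa$.*

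**Proof.** By Theorem 3, $4\kappa+\lambda_1+\lambda_2+\lambda_3\le6z_2$. Take a minimum isolating cut for each terminal. Half the sum of their incidence vectors is feasible for $(LP1)$, so $\lambda_1+\lambda_2+\lambda_3\ge2z_1$. This gives the first inequality. The second follows in the same way from (1), and the last statement is linear-programming duality. $\square$

The weaker inequality $4\kappa+\lambda_1+\lambda_2+\lambda_3\le 6z_3$ can be read off from the ball/corner scheme of [11]. What is new is that $z_3$ can be replaced by $z_2$.

## 4 A rounding algorithm

**Algorithm WYE-CUT**

1. Given a rational feasible solution $x$ of $(LP2)$, compute the points $q(v)=\Phi(P(v))$.
2. The lines $\theta_i=0$, $\theta_i=q_i(v)$, and $\theta_i-\theta_j=q_i(v)-q_j(v)$, for $v\in V$, divide $H$ into cells. For one interior point $\theta$ of each two-dimensional cell, and for each $r$, form the tripod cut.
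3. Form the union of minimum isolating cuts for the two terminals with smallest $\lambda_i$.
4. Return the lightest cut found.

Step 1 requires three shortest-path computations, and there are $O(|V|^2)$ cells in Step 2. So the algorithm runs in polynomial time. An optimal $x$ can also be found in polynomial time [6, Section 1].

**Theorem 5** *Algorithm WYE-CUT returns a 3-cut of weight at most $\frac{12}{11}cx$.*

**Proof.** For fixed $r$, the tripod cut is constant on the interior of each cell, and the cell boundaries have measure zero. The proof of Theorem 3 therefore applies with $K$ the least weight found in Step 2. The cut of Step 3 has weight $K'\le\frac23(\lambda_1+\lambda_2+\lambda_3)$. Hence
$$\tfrac{11}{2}\min(K,K')\le4K+\tfrac32K'\le6\,cx. \qquad\square$$

## 5 Proof of Theorem 2

We bound the rate at which labels change along a segment. The use of such densities, and the reduction to finitely many directions, follow [4, 11]. Apart from the breaking of ties, which affects only sets of measure zero, all our definitions are symmetric in the three indices.

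### Densities

Fix $(\theta,r)$. The six planes $w_k=0$ and $w_i=w_j$ divide $\mathbf R^3$ into open cones, and the label is constant on each cone. We say that $\ell_{\theta,r}$ *jumps* at $p$ if $p$ lies on exactly one of the planes and the two cones adjacent at $p$ have different labels.

Now fix $p$ instead. The same six equations define six lines in the plane of $H$, no two of them parallel. Consider the function on $H$ given by
$$\theta\mapsto\sum\{\,|\theta_r| : \ell_{\theta,r}\text{ jumps at }p\,\}.$$
Let $f_k(p)$ be its integral along the line $w_k=0$, and let $g_k(p)$ be its integral along the line $w_i=w_j$. In both cases we integrate with respect to $\theta_i$ or, equivalently, $\theta_j$. Define a seminorm by
$$L_p(\delta)=\sum_{k=1}^3\bigl(f_k(p)\,|\delta_k|+g_k(p)\,|\delta_i-\delta_j|\bigr).$$

**Lemma 6** *If $p,q\in\mathbf R^3$ and $\delta=q-p$, then $D(p,q)\le\int_0^1L_{p+s\delta}(\delta)\,ds$.*

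**Proof.** Any two of the six planes meet in a line through $\theta$ whose direction is $e^k$, $e^i+e^j$, or $\mathbf 1$. None of these directions is parallel to $H$. So for almost every $\theta$, the segment from $p$ to $q$ misses these lines, and its ends lie on none of the planes. For such $\theta$, if $p$ and $q$ have different labels, then the label jumps at some point $p+s\delta$.

Consider jumps across the plane $w_k=0$. If $\delta_k=0$, there are none for almost every $\theta$. Otherwise, use the coordinates $(\theta_i,\theta_k)$ on $H$ and substitute $\theta_k=p_k+s\delta_k$. This shows that the pairs $(\theta,r)$ having such a jump have measure at most $\int_0^1f_k(p+s\delta)|\delta_k|\,ds$.

For jumps across $w_i=w_j$, argue in the same way with the coordinates $(\theta_i,\theta_i-\theta_j)$, which give the same area element. Adding the six bounds proves the lemma. $\square$

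### The core

**Lemma 7** *If $p\in C$, then*
$$f_i(p)+g_j(p)+g_k(p)\le1\quad(i=1,2,3),\qquad f_1(p)+f_2(p)+f_3(p)\le1 .$$
*Consequently $L_p\le N$.*

**Proof.** Define continuous functions on $H$ by
$$\varphi_k(\theta)=\theta_k^-\,\|\theta\|_\infty,\qquad \psi_k=\tfrac12(1+\varphi_k-\varphi_i-\varphi_j).$$
On $H$, the positive parts of the coordinates add up to $\|\theta\|_\infty$, and so do the negative parts. Hence
$$\varphi_i+\psi_j+\psi_k=1,\qquad\varphi_1+\varphi_2+\varphi_3=\|\theta\|_\infty^2\le1. \tag{4}$$

Write $h=h(p)$ and $\hat p=p-\frac h3\mathbf 1$. Then $\hat p_i\le p_i\le1$, and $\hat p_i\ge h-1-\frac h3\ge-1$ by (3). So $\hat p\in H$. By (4) and symmetry, the stated inequalities will follow from
$$f_3(p)\le\varphi_3(\hat p)\qquad\text{and}\qquad g_3(p)\le\psi_3(\hat p).$$
They in turn give $L_p\le N$, by $(*)$.

*The bound on $f_3$.* Across the plane $w_3=0$ the leader $j$ does not change. A jump therefore requires $r=3$ and $\theta_3=p_3<0<\theta_j$. In particular $j\in\{1,2\}$. Since $w_1+w_2=h$, the leader has $w_j>h/2$, and so
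$$0<\theta_j<p_j-h/2\le\hat p_j .$$
The weight of the jump is $p_3^-\le\hat p_3^{\,-}$. It follows that
$$f_3(p)\le\hat p_3^{\,-}\,(\hat p_1^{\,+}+\hat p_2^{\,+})\le\varphi_3(\hat p).$$

*The bound on $g_3$.* Parametrize the line $w_1=w_2$ by $\theta(s)=\hat p-s(1,1,-2)$. Then
$$w=\left(\tfrac h3+s,\ \tfrac h3+s,\ \tfrac h3-2s\right).$$
A jump requires the leader to change between 1 and 2. So $s>0$, and hence $w_1=w_2>0$. If $r=1$ and $\theta_1<0<\theta_2$, then the label is 1 on both sides of the plane, and there is no jump. The same holds with 1 and 2 interchanged.

Let $s_0$ be the largest $s$ with $\theta(s)\in H$. We have shown that $g_3(p)\le\int_0^{s_0}\sigma(\theta(s))\,ds$, where
$$\sigma(\theta)=\|\theta\|_1-|\theta_1|\,[\theta_1<0<\theta_2]-|\theta_2|\,[\theta_2<0<\theta_1].$$
(A bracket is 1 if its condition holds, and 0 otherwise.)

The key fact is that $\sigma$ is the derivative of $\psi_3$ along the vector $(1,1,-2)$ wherever no coordinate vanishes. Up to interchanging 1 and 2, there are four cases, and the following table verifies each of them.

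| signs of $(\theta_1,\theta_2,\theta_3)$ | $2\psi_3$ | $\sigma$ |
|---|---|---|
| $(+,+,-)$ | $1+\theta_3^2$ | $-2\theta_3$ |
| $(-,-,+)$ | $1-\theta_3^2$ | $2\theta_3$ |
| $(-,+,+)$ | $1-\theta_1^2$ | $-\theta_1$ |
| $(-,+,-)$ | $1+\theta_3^2-\theta_1^2$ | $-\theta_1-2\theta_3$ |

Only finitely many points of the line have a zero coordinate, so the integral equals $\psi_3(\hat p)-\psi_3(\theta(s_0))$. At $\theta(s_0)$ we have $\theta_3=1$, $\theta_1=-1$, or $\theta_2=-1$. In each case $\varphi_3=0$ and $\varphi_1+\varphi_2=1$, so $\psi_3(\theta(s_0))=0$. Hence $g_3(p)\le\psi_3(\hat p)$. $\square$

### The corners

The map $\Phi$ sends $X_1$ into the quadrant
$$Q=\{p\in\mathbf R^3:p_1=1,\ p_2\le0,\ p_3\le0\},$$
part of which lies outside $X$.

**Lemma 8** *If $p,q\in Q$, then*
$$D(p,q)\le\sum_{j=2,3}|\max(p_j,-1)-\max(q_j,-1)|.$$

**Proof.** When $\delta_1=0$, we have
$$L_p(\delta)\le(f_2+g_1+g_3)(p)\,|\delta_2|+(f_3+g_1+g_2)(p)\,|\delta_3|.$$
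By Lemma 6 and symmetry, it suffices to prove the following for each $p\in Q$: the number $(f_2+g_1+g_3)(p)$ is at most 1, and it is zero if $p_2<-1$.

If $h(p)\ge0$, then $p\in C$. So $p_2\ge-1$, and Lemma 7 applies.

Suppose that $h(p)<0$. We may ignore the side $\theta_1=1$ of $H$, which meets each of the three lines concerned in at most one point. Then $w_1>0$ and $w_1+w_2+w_3<0$. Thus 2 and 3 cannot tie for leader, and $g_1(p)=0$.

If $p_2<-1$, then $w_2<0<w_1$ for every $\theta$, and so $f_2(p)=g_3(p)=0$.

Otherwise, compare $p$ with the point $p'=(1,p_2,-1-p_2)$ of $H$. The two points have the same $w_1$ and $w_2$. If $w_2=0$ or $w_2=w_1$, then $w_3<0$ at both points. Near either point the label is then determined by $\theta$, $r$, $w_1$, and $w_2$. Hence $f_2(p)=f_2(p')$ and $g_3(p)=g_3(p')$. Since $H\subset C$, Lemma 7 gives $f_2(p')+g_3(p')\le1$. $\square$

**Proof of Theorem 2.** The left-hand side is a semimetric on $X$. The segment from $p$ to $q$ can be divided into subsegments, each lying in one of the convex sets $C,X_1,X_2,X_3$, and $N$ is additive along the segment. So we may assume that $p$ and $q$ lie in the same one of these sets.

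If $p,q\in C$, then $\Phi$ is the identity and the $\gamma_i$ vanish. The result follows from Lemmas 6 and 7.

Now suppose that $p,q\in X_1$, and put $\delta=q-p$. Here $\gamma_2$ and $\gamma_3$ vanish. For real numbers $s,s'$,
$$|\max(s,-1)-\max(s',-1)|+|(-1-s)^+-(-1-s')^+|=|s-s'|.$$
Together with Lemma 8, this gives
$$D(\Phi(p),\Phi(q))+|\gamma_1(p)-\gamma_1(q)|\le\sum_{j=2,3}|\Phi(p)_j-\Phi(q)_j|=\left|\delta_2-\tfrac12\delta_1\right|+\left|\delta_3-\tfrac12\delta_1\right|.$$
The last expression is a seminorm taking the value 1 at each of $e^1,e^2,e^3,\mathbf 1$. By $(*)$ it is at most $N(\delta)$. $\square$

## 6 Bad examples for $(LP2)$

The examples of [6, 11] show that the constant $\frac{12}{11}$ in Corollary 4 is best possible, because $z_2\le z_3$. They do not show how much better $(LP3)$ can be than $(LP2)$. For this we need instances on which $(LP3)$ is exact.

**Theorem 9** *For each integer $m\ge1$ there is a graph $\Gamma_m$, with unit weights and with all non-terminal nodes of degree three, for which*
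$$z_3=\kappa=6m+2\qquad\text{and}\qquad z_2\le\tfrac12(11m+4).$$

Here is the construction. Let
$$A=\{a\in\mathbf Z^3:h(a)=0,\ -m\le a_i\le m\text{ for all }i\},$$
$$B=\{b\in\mathbf Z^3:h(b)=1,\ -m<b_i\le m\text{ for all }i\}.$$
The node set of $\Gamma_m$ is $A\cup B\cup T$. For each $a\in A$ and each $i$, there is one edge of *type* $i$ at $a$. It joins $a$ to $a+e^i$ if this point belongs to $B$, and to $t_i$ otherwise. Each $b\in B$ is incident with exactly one edge of each type, since $b-e^i\in A$.

Thus $\Gamma_m$ is a piece of the honeycomb whose loose edges are attached to the terminals. It is obtained from the middle hexagon of the grid in [6] by replacing each inverted triangle with a three-edge star. Inverted triangles are also treated as units in [2], where they are used to strengthen $(LP3)$.

**Proof of Theorem 9.** A node $a\in A$ is adjacent to $t_1$ if and only if $a_1=m$, $a_2=-m$, or $a_3=-m$. There are $m+1$ such nodes with $a_1=m$, and two for each of the values $a_1=0,\dots,m-1$. So each terminal has degree $3m+1$, and $\kappa\le6m+2$. Counting the edges of type 1 gives $|A|-|B|=3m+1$. Since $|A|=3m^2+3m+1$, we have $|B|=3m^2$.

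Let $x$ be feasible for $(LP3)$. If $av$ is the edge of type $i$ at $a\in A$, then $x_{av}\ge x_{t_ia}-x_{t_iv}$. Summing over all edges gives
$$cx\ge\sum_{a\in A}\sum_{i}x_{t_ia}-\sum_{b\in B}\sum_ix_{t_ib}=2|A|-2|B|=6m+2.$$
Therefore $z_3=\kappa=6m+2$.

Next we give a solution of $(LP2)$. For $a\in A$, $b\in B$, and $j\ne i$, define
$$\pi_i(a)=\frac{2m-a_i}{3m},\qquad\pi_i(b)=\frac{2m-b_i+\frac12}{3m},\qquad\pi_i(t_i)=0,\qquad\pi_i(t_j)=1.$$
Put $x_{ab}=\frac1{6m}$ on the edges between $A$ and $B$, and $x_{at_i}=\pi_i(a)$ on the remaining edges.

Then $|\pi_j(u)-\pi_j(v)|\le x_{uv}$ for every edge $uv$ and every $j$. Equality holds for the edges between $A$ and $B$, and for the edges $at_j$. For an edge $at_i$ with $i\ne j$, the inequality reads $m+a_j\le2m-a_i$, and this holds because $a_k\ge-m$.

So every path from $t_j$ to a node $v$ has length at least $\pi_j(v)$. In particular, every $T$-path has length at least 1. A wye with branch node $v\in A\cup B$ has length at least $\pi_1(v)+\pi_2(v)+\pi_3(v)\ge2$. Hence $x$ is feasible.

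The $9m^2$ edges between $A$ and $B$ have total length $\frac{3m}2$. The edges at each terminal have total length
$$\frac{m+1}{3}+2\sum_{s=0}^{m-1}\frac{2m-s}{3m}=\frac{4m+2}{3}.$$
Thus $cx=\frac{3m}{2}+4m+2=\frac12(11m+4)$. $\square$

For $m=1$ the resulting lower bound on $\kappa/z_2$ is Cunningham's $\frac{16}{15}$. Letting $m$ grow, and using Corollary 4, we obtain the following.

**Corollary 10** *Over all instances with $\kappa>0$, the supremum of $z_3/z_2$ and the supremum of $\kappa/z_2$ are both $\frac{12}{11}$.* $\square$

We can now compare the three relaxations completely.

**Theorem 11** *The closure of the set of vectors $(z_1,z_2,z_3,\kappa)$ arising from 3-cut instances is the cone defined by*
$$4z_1\ge3\kappa,\qquad3z_2\ge z_1+2\kappa,\qquad z_3\ge z_2,\qquad\kappa\ge z_3 .$$

**Proof.** Let $S$ denote the closure. The inequalities hold on $S$ by (2) and Corollary 4.

The set $S$ is closed under non-negative scaling. To see that it is closed under addition, take two disjoint instances and identify corresponding terminals, merging any parallel edges and adding their weights. The values of $\kappa$ add, and so do the values of $z_3$, because a labelling or a triangle embedding can be chosen independently on the two parts. Every wye lies in one part, and every $T$-path contains a $T$-path lying in one part. So the values of $z_1$ add, as do those of $z_2$.

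If a vector satisfies the four inequalities with slacks $s_1,s_2,s_3,s_4$, then it equals
$$s_1(1,1,1,1)+s_2(3,4,4,4)+s_3(9,11,12,12)+s_4(9,11,11,12).$$
It remains to show that these four vectors belong to $S$. The first comes from a single edge $t_1t_2$ of weight 1. The second comes from a wye with three edges, each of weight 2.

For the other two, scale the weights so that $\kappa=12$. Then $z_1\ge9$ and $3z_2\ge z_1+24$. So along any sequence of instances with $\limsup z_2\le11$, we have $z_2\to11$ and $z_1\to9$. The graphs $\Gamma_m$ form such a sequence with $z_3=12$, which gives the third vector. By [6, Theorem 5], there are instances with $z_3\to11$. Since $z_2\le z_3$, they give the fourth. $\square$

In particular, the fraction $\frac23$ of the gap $\kappa-z_1$ that the wyes are guaranteed to close cannot be increased.

## 7 Concluding remarks

For $(LP3)$, the bound $\frac{12}{11}$ is refined in [6] to $1/F(q)$, where $F$ is an explicit function and $q$ is a common denominator of an optimal solution. We have not proved a refinement of this kind for $(LP2)$. The ratio $\frac{12m+4}{11m+4}$ in Theorem 9 is exactly $1/F(3m)$, which suggests that one exists.

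With more terminals, the natural extension of $(LP2)$ requires every tree containing $j$ terminals to have length at least $j-1$. Its integrality ratio for three terminals now agrees with that of the simplex relaxation. For a large number of terminals, the latter ratio is known to lie between $1.2325$ [5] and $1.2787$ [1]. We do not know whether the two ratios agree for four terminals. Our proof depends on the identity in Lemma 7, for which we have no higher-dimensional analogue.
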